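\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Db}{\bar{D}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{Up or Down? A Non-Monotone AdaGrad Method\\ with the Optimal Price of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GradaGrad method of Defazio, Zhou and Xiao lets the scale of AdaGrad grow
from an initial guess $\gamma_0$, but its error bound is inversely proportional
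to that guess. We introduce MedianGrad, whose scale moves in both directions.
Given $n$ stochastic gradients with norm at most $G$ and variance at most
$\sigma^2$, and an unknown distance $D\ge\gamma_0$ to a solution, its error is
$\mathcal{O}\big(D(G/\sqrt n+\sigma\sqrt{L/n}+GL/n)\big)$ with probability
$1-\delta$, where $L$ is of order $\log(1/\delta)+\log\log(4D/\gamma_0)$.
This attains the lower bound of Carmon and Hinder, closing the gap between
$\log\log$ and $\sqrt{\log\log}$ in the price of not knowing $D$. With exact
gradients, it shows that this price is an absolute constant once $n\ge L^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\[
\minimize_{x\in\X}~f(x):=\E_\xi[f(x,\xi)],
\]
where $\X\subseteq\mathbb{R}^d$ is closed and convex, $f$ is convex and possibly
non-smooth, and only stochastic gradients are available. AdaGrad
\citep{adagrad,mcmahan2010} gives coordinate $i$ the learning rate
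\[
A_{i,k+1}^{-1}=\frac{\gamma}{\sqrt{\sum_{t=0}^k g_{i,t}^2}}.
\]
The scale $\gamma$ should be comparable to the distance $D$ from the initial
point to a solution, which is seldom known. GradaGrad \citep{gradagrad} starts
from a guess $\gamma_0$ and raises it when successive gradients agree. The main
theorem of that paper gives
\begin{equation}\label{eq:source}
\E\left[f(\bar x_{n+1})-f_*\right]\le
\frac{f(x_0)-f_*}{2(n+1)}\left(\frac{2\beta}{1-\beta}+\rho\right)
+3\sqrt{2+\rho}\,\frac{dG_\infty D_\infty^2}{\gamma_0\sqrt{n+1}}.
\end{equation}
Here $\beta$ and $\rho$ are hyper-parameters, $G_\infty$ bounds the gradient
entries, and $D_\infty$ is a known bound on the size of the domain, which also
caps the scale.

A poor guess thus costs a factor $D_\infty/\gamma_0$ in \eqref{eq:source}. Other
methods pay much less, but two questions about the true cost have, to our
knowledge, remained open. With noisy gradients and a fixed confidence level, the
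best upper bound on this factor is $\log\log(nD/\gamma_0)$ \citep{ch22}, whereas
the lower bound is $\sqrt{\log\log(D/\gamma_0)}$ \citep{ch24}. With exact
gradients, the best upper bound is $\sqrt{\log\log(nD/\gamma_0)}$, and no matching
lower bound is known \citep[Section~1.2]{ch24}.

We address both questions with one method, MedianGrad (Algorithm~\ref{alg:main}).
It keeps a copy of AdaGrad for each scale $\gamma_j=2^j\gamma_0$, and all copies
share a single gradient per step. The working scale is a weighted median of the
$\gamma_j$. It is allowed to overshoot $D$ by a large factor and come back down,
because the output averages only the iterates whose scales fall in the lowest
quartile. Table~\ref{tab:rates} compares the resulting rates with earlier ones.

Section~\ref{sec:aggregating} describes the aggregation scheme we start from and
three obstacles to using it. Section~\ref{sec:method} removes them, states the
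main result (Theorem~\ref{thm:main}), and gives a variant that needs no knowledge
of the noise level. All proofs are in Appendix~\ref{sec:theory}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Guarantee & Method & Order of the error\\
\midrule
In expectation & GradaGrad & $dG_\infty D_\infty^2/(\gamma_0\sqrt n)$\\
 & \citet{mo14} & $G\Db\sqrt{\log\kappa}/\sqrt n$\\
 & Theorem~\ref{thm:main}(b) & $\Db(G+\sigma\sqrt{\log\kappa})/\sqrt n+G\Db\log(\kappa)/n$\\
\midrule
Fixed confidence & \citet{ch22} & $G\Db\log\log(n\kappa)/\sqrt n$\\
 & Theorem~\ref{thm:main}(a) & $\Db(G+\sigma\sqrt{\log\log\kappa})/\sqrt n+G\Db\log\log(\kappa)/n$\\
\midrule
Exact gradients & \citet{ch22} & $G\Db\sqrt{\log\log(n\kappa)}/\sqrt n$\\
 & Theorem~\ref{thm:main}(a) & $G\Db/\sqrt n+G\Db\log\log(\kappa)/n$\\
\bottomrule
\end{tabular}
\caption{Error after $n$ gradient queries, where $\Db=\max(D,\gamma_0)$ and
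$\kappa=\Db/\gamma_0$. Logarithmic factors are understood to be at least one.}
\label{tab:rates}
\end{table}

\paragraph{Notation and Assumptions}
We translate the problem so that the initial point is $x_0=0\in\X$. A query at
$x\in\X$ uses a fresh sample and returns a vector $g$ whose mean, written
$\nabla f(x)$, is a subgradient of $f$ at $x$. We treat two settings together,
each with its own norm $\|\cdot\|$, dual norm $\|\cdot\|_*$, and measure $R(g)$ of
the size of a sequence $g_0,\dots,g_{n-1}$.
\begin{itemize}
\item \emph{Diagonal.} The norms are $\ell_\infty$ and $\ell_1$. Almost surely
$|g_i|\le G_i$ for each $i$, and $G=\sum_iG_i$. We put
$R(g)=\sum_{i=1}^d(\sum_kg_{i,k}^2)^{1/2}$. The setting of \eqref{eq:source} is
the case $G=dG_\infty$.
\item \emph{Scalar.} Both norms are Euclidean, $\|g\|_2\le G$ almost surely, and
$R(g)=(\sum_k\|g_k\|_2^2)^{1/2}$.
\end{itemize}
In either setting $G>0$ is known, $\|g\|_*\le G$, and $R(g)\le G\sqrt n$. We assume
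$\E\|g-\nabla f(x)\|_*^2\le\sigma^2$ for all $x$; the choice $\sigma=2G$ is always
valid. We fix a minimizer $x_*$ and write $f_*=f(x_*)$, $D=\|x_*\|$ and
$\Db=\max(D,\gamma_0)$. The domain may be unbounded. The history before $g_k$ is
drawn is $\F_k$. For positive semidefinite $A$ we write $\|x\|_A^2=x^TAx$.
Logarithms are natural unless a base is shown.

\begin{algorithm}[t]
\caption{MedianGrad (each line involving $j$ is executed for $j=0,\dots,K$)}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $n$, $\gamma_0$, $K$, $(L_j)_{j=0}^K$, $(B_j)_{j=0}^K$
\STATE $\gamma_j=2^j\gamma_0$, \quad $\eta_j=L_j/B_j$, \quad $b_j=16L_j/n$, \quad
$W_0^j=e^{-L_j}$, \quad $y_0^j=0$
\FOR{$k=0$ {\bfseries to} $n-1$}
\STATE $\mu_k^j=\eta_jW_k^j$
\STATE $p_k=\min\big\{p:\sum_{j\le p}\mu_k^j\ge\frac12\sum_{j}\mu_k^j\big\}$
\STATE $s_k^j=\max(\gamma_j,\gamma_{p_k})$
\STATE $\epsilon_k^j=1$ if $j<p_k$, and $\epsilon_k^j=-1$ otherwise
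\STATE $x_k=\big(\sum_j\mu_k^jy_k^j/s_k^j\big)\big/\big(\sum_j\mu_k^j/s_k^j\big)$
\STATE $g_k=\nabla f(x_k,\xi_k)$
\STATE Define $q_k^j(y)=1+\eta_j\ip{g_k}{x_k-y}/s_k^j+b_j\epsilon_k^j$
\STATE $W_{k+1}^j=W_k^j\,q_k^j(y_k^j)$
\STATE $h_k^j=\gamma_j\,g_k\big/\big(s_k^j\,q_k^j(y_k^j)\big)$
\STATE Compute $y_{k+1}^j$ by the AdaGrad step \eqref{eq:adagrad} with scale $\gamma_j$ and input $h_k^j$
\ENDFOR
\STATE $P=\min\{p:\#\{k:p_k\le p\}\ge n/4\}$
\STATE {\bfseries Return} the average $\hat x$ of the iterates $x_k$ with $p_k\le P$
\end{algorithmic}
\end{algorithm}

\section{Related Work}\label{sec:related}
Several successors of GradaGrad maintain an increasing estimate of $D$, among them
D-Adaptation \citep{dadapt}, Prodigy \citep{prodigy} and DoG \citep{dog}. Their
non-asymptotic bounds lose a power of $\log(D/\gamma_0)$. The recent FlexGrad
\citep{flexgrad} has non-monotone steps, but its guarantee is proportional to a
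supplied upper bound on $D$. Parameter-free online learning
\citep{mo14,coin,co18} loses a factor $\sqrt{\log(D/\gamma_0)}$, which in general
cannot be avoided for regret or for expected error.

The closest work is that of \citet{ch22}, who obtained the first doubly
logarithmic bounds. They bisect over the step size and spend a separate run of SGD
on each comparison. \citet{ch24} named the cost of unknown parameters the
\emph{price of adaptivity} and bounded it from below by a reduction from noisy
binary search. \citet{lawrence} showed that this price disappears if one counts
samples rather than gradient queries and solves a regularized empirical risk
minimization problem. \citet{kreisler} adapt to an unknown Lipschitz constant as
well, assuming that the objective splits into a model and a loss. We count every
gradient query and use no function values.

Our construction combines known ingredients. Querying at the median of a
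multiplicatively updated distribution is the classical approach to noisy search
\citep{horstein,bz74}; see also \citet{kk07}. The weight update is of Prod type
\citep{prod}, with separate rates and confidences for the experts as in
\citet{mlprod}. Learners on balls of increasing radius were aggregated by
\citet{foster} and \citet{chen21}. From MetaGrad \citep{metagrad} we take the
rate-weighted average of learners that share one gradient, and the idea of
training each learner on the surrogate that determines its weight. What we add is
the normalization by the median scale, together with a bonus term and a trimmed
output. These let the search for the scale and the optimization use the same $n$
gradients.

\section{Aggregating AdaGrad}\label{sec:aggregating}
For a scale $\gamma$ let $\Y(\gamma)=\{y\in\X:\|y\|\le\gamma\}$. Given inputs
$h_0,h_1,\dots$, AdaGrad on this set starts at $y_0=0$ and takes the steps
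\begin{equation}\label{eq:adagrad}
y_{k+1}\in\argmin_{y\in\Y(\gamma)}\Big\{\ip{h_k}{y}+\tfrac12\|y-y_k\|_{A_{k+1}}^2\Big\},
\end{equation}
with ties broken by least Euclidean norm. The matrix $A_{k+1}$ is diagonal. Its
$i$th entry is $(\sum_{t\le k}h_{i,t}^2)^{1/2}/\gamma$ in the diagonal setting and
$(\sum_{t\le k}\|h_t\|_2^2)^{1/2}/\gamma$ in the scalar setting. The following
bound is standard \citep{adagrad}.

\begin{lem}\label{lem:adagrad}
For any inputs and any $u\in\Y(\gamma)$, we have
$\sum_{k=0}^{n-1}\ip{h_k}{y_k-u}\le3\gamma R(h)$.
\end{lem}

Run one copy $y_k^j$ on each set $\Y(\gamma_j)$. We wish to do as well as the
first copy whose set contains $x_*$. A natural attempt rewards each copy according
to how far it improves on the query point, in units of its own scale:
\begin{equation}\label{eq:naive}
W_{k+1}^j=W_k^j\left(1+\eta\,\frac{\ip{g_k}{x_k-y_k^j}}{\gamma_j}\right).
\end{equation}
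If $x_k$ averages the copies with weights $W_k^j/\gamma_j$, the total weight is
conserved. With $K$ equally weighted copies, no weight can then grow by more than
a factor $K$. This suggests a price governed by $\log K$, which is doubly
logarithmic in the range of scales. Three obstacles stand in the way.
\begin{enumerate}[i)]
\item If $\|x_k\|$ is much larger than $\gamma_j$, the factor in \eqref{eq:naive}
can be huge or negative.
\item A doubly logarithmic price is impossible for regret. Some iterates must
therefore be discarded, and we must decide which ones without knowing $D$.
\item The usual analysis of \eqref{eq:naive} has a second-order term of size
$\eta^2G^2n$, even for exact gradients. The price of the search would then
multiply $G$ rather than $\sigma$.
\end{enumerate}

\section{The MedianGrad Method}\label{sec:method}
Algorithm~\ref{alg:main} gives each scale a complexity $L_j$ and an error budget
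$B_j$. We call these parameters \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{j=0}^Ke^{-L_j}\le1,\qquad 0<L_j\le\frac n{64},\qquad B_j\ge12GL_j,\qquad
B_0\le\dots\le B_K.
\end{equation}
We first analyze arbitrary admissible parameters and then choose them.

\subsection{Controlling the weights through the median}
To remove obstacle (i), we divide by $s_k^j=\max(\gamma_j,\gamma_{p_k})$ in place of
$\gamma_j$. Half of the mass $\mu_k$ lies on scales at most $\gamma_{p_k}$, and this
keeps $x_k$ within distance $2\gamma_{p_k}$ of the origin.

The term $b_j\epsilon_k^j$ is aimed at obstacle (ii). It pays a bonus to the copies
below the median and charges the others. By the choice of the median, the charges
cover the bonuses.

\begin{lem}\label{lem:median}
For admissible parameters, the following hold at every step.
\begin{enumerate}[(a)]
\item $x_k\in\Y(\gamma_K)$ and $\|x_k\|\le2\gamma_{p_k}$.
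\item If $y\in\Y(\gamma_j)$, then $\|x_k-y\|\le3s_k^j$ and $q_k^j(y)\in[\frac12,\frac32]$.
\item All weights are positive, and $\sum_jW_{k+1}^j\le\sum_jW_k^j\le1$.
\end{enumerate}
\end{lem}

A copy whose set contains $x_*$ loses little weight through its own predictions.
If it also collected the bonus on most steps, its weight would exceed one. So the
median must lie at or below its scale on a constant fraction of the steps, which
is why the lowest quartile can be trusted.

\subsection{Training each copy on its own weight}
For obstacle (iii), we feed copy $j$ the vector $h_k^j$, which is a fixed multiple
of the gradient of the convex function $-\log q_k^j$. Each copy thereby maximizes
its own log-weight, and we can replace it by $x_*$ before expanding any logarithm.

\begin{lem}\label{lem:weight}
For admissible parameters and any $j\le K$ with $\gamma_j\ge D$,
\[
\sum_{k=0}^{n-1}\log q_k^j(x_*)\le L_j+6\eta_jR(g).
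\]
\end{lem}

The advantage of $x_*$ is that $\ip{g_k}{x_k-x_*}$ has a nonnegative conditional
mean. The concavity of the logarithm costs only a constant factor on that mean,
and the remaining second-order term involves only the noise. Define
\[
\sigma_k^2=\sup_{\|w\|\le1}\Var\left(\ip{g_k}{w}\mid\F_k\right),\qquad
V=\sum_{k=0}^{n-1}\sigma_k^2\le n\sigma^2 .
\]

\begin{thm}\label{thm:core}
Let the parameters be admissible, and fix $j\le K$ with $\gamma_j\ge D$. With
probability at least $1-e^{-L_j}$, the output of Algorithm~\ref{alg:main} satisfies
the implication
\[
B_j\ge\max\left\{6R(g),\,5\sqrt{VL_j}\right\}
\quad\Longrightarrow\quad
f(\hat x)-f_*\le\frac{144\,\gamma_jB_j}{n}.
\]
\end{thm}

\subsection{The convergence rate}
Let $D_{\max}\in[\Db,\infty]$ be any known upper bound, with $\infty$ allowed.
Given an increasing, unbounded sequence $(L_j)_{j\ge0}$, let $K_n$ be the largest
$j$ with $L_j\le n/64$, and set
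\begin{equation}\label{eq:params}
B_j=6G\sqrt n+5\sigma\sqrt{nL_j}+12GL_j,\qquad
K=\min\left\{K_n,\ \lceil\log_2(nD_{\max}/\gamma_0)\rceil\right\}.
\end{equation}
If $L_0>n/64$, the method returns $x_0$. The value $D_{\max}$ serves only to limit
the number of copies and does not enter the bounds.

\begin{thm}\label{thm:main}
Let $n\ge1$ and $\gamma_0>0$, and run MedianGrad with the parameters
\eqref{eq:params}, in either the diagonal or the scalar setting. Write
\[
\mathcal{E}(L)=\Db\left(\frac{6G}{\sqrt n}+5\sigma\sqrt{\frac Ln}+\frac{12GL}{n}\right).
\]
\begin{enumerate}[(a)]
\item Let $\delta\in(0,1)$ and $L_j=\log\frac{(j+1)(j+2)}{\delta}$. With
probability at least $1-\delta$,
\[
f(\hat x)-f_*\le288\,\mathcal{E}(L),\qquad\text{where }
L=\log\frac1\delta+2\log\left(3+\log_2\frac{\Db}{\gamma_0}\right).
\]
\item Let $L_j=(j+1)\log4$. Then
\[
\E\left[f(\hat x)-f_*\right]\le1440\,\mathcal{E}(L),\qquad\text{where }
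L=2\log\frac{4\Db}{\gamma_0}.
\]
\end{enumerate}
\end{thm}

With $\sigma=2G$, both bounds are $\mathcal{O}(G\Db\sqrt{L/n})$ for every $n$. Indeed,
the last term of $\mathcal{E}$ matters only when $L$ exceeds a multiple of $n$, and
there the proof gives an error of at most $2G\Db$. Up to an absolute constant,
part (b) therefore improves \eqref{eq:source} for every $\gamma_0\le D_\infty$. It
replaces $D_\infty^2/\gamma_0$ by $\Db\sqrt{\log(4\Db/\gamma_0)}$, and it does not
need a bounded domain.

With exact gradients the method is deterministic. Taking $\sigma=0$ and
$\delta=1/2$ in part (a) gives
\begin{equation}\label{eq:exact}
f(\hat x)-f_*=\mathcal{O}\left(\frac{G\Db}{\sqrt n}
+\frac{G\Db\log\log(4\Db/\gamma_0)}{n}\right).
\end{equation}
As soon as $n\ge(\log\log(4\Db/\gamma_0))^2$, this is the rate of the subgradient
method tuned with knowledge of $\Db$.

\subsection{Optimality}
Suppose that $D_{\max}/\gamma_0$ is finite and exceeds a suitable absolute constant.
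Let $\delta<1/3$ and $\Lambda=\log(\log(D_{\max}/\gamma_0)/\delta)$.
\citet[Theorem~2 and Proposition~1]{ch24} prove the following, with $c>0$ an
absolute constant. For every method making $n$ stochastic gradient queries, there
are $r\in[\gamma_0,D_{\max}]$ and a one-dimensional problem with $D\le r$ and
$|g|\le\sigma$ on which the $(1-\delta)$-quantile of the error is at least
\[
c\,\sigma r\min\left\{1,\sqrt{\Lambda/n}\right\}.
\]
On this class, Theorem~\ref{thm:main}(a) has $\Db\le r$ and $L=\mathcal{O}(\Lambda)$.
When $\sigma$ is of order $G$, the upper and lower bounds thus agree up to an
absolute constant, jointly in $n$, $\delta$ and $D_{\max}/\gamma_0$.

For smaller $\sigma$ in the scalar setting, we also have the classical lower bound
$cGr/\sqrt n$ for exact gradients in sufficiently high dimension \citep{ny83}. The
two lower bounds together match Theorem~\ref{thm:main}(a) for every
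$\sigma\in[0,G]$, provided $n\ge\Lambda^2$. Finally, the single logarithm in part (b)
is necessary for bounds in expectation \citep[Theorem~1]{ch24}.

\subsection{Adapting to the gradients and the noise}\label{sec:restart}
The budgets \eqref{eq:params} use $\sigma$ and the worst-case value $G\sqrt n$ of
$R(g)$. When $D_{\max}$ is finite, restarts remove the need for both. For $n\ge4$ put
\[
K=\left\lceil\log_2\frac{D_{\max}}{\gamma_0}\right\rceil,\qquad
L=\log\frac{6(K+1)}{\delta},\qquad T=\lfloor\log_2n\rfloor-2 .
\]
Let $L^{(t)}=L+2\log(T-t+1)$ and $B^{(0)}=12GL^{(0)}$. Phase $t=0,\dots,T$ has two
steps.
\begin{enumerate}
\item Run Algorithm~\ref{alg:main} from $x_0$ for $2^t$ iterations, with
$L_j=L^{(t)}$ and $B_j=B^{(t)}$ for all $j$. At each $x_k$ also draw an independent
gradient $g_k'$, and record $R^{(t)}=R(g)$ and $U^{(t)}=\sum_k\|g_k-g_k'\|_*^2$. If
$2^t<64L^{(t)}$, skip the run, take $x_0$ as its output, and set
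$R^{(t)}=U^{(t)}=0$.
\item Compute $Q^{(t)}=6R^{(t)}+5\sqrt{U^{(t)}L^{(t)}}+12GL^{(t)}$. If
$Q^{(t)}\le B^{(t)}$, \emph{accept} the phase and set $B^{(t+1)}=B^{(t)}$. Otherwise
set $B^{(t+1)}=2B^{(t)}$.
\end{enumerate}
Phase $0$ is always skipped and accepted. We return the output $\hat x$ of the last
accepted phase.

\begin{thm}\label{thm:restart}
This procedure makes at most $n$ gradient queries. With probability at least
$1-\delta$,
\[
f(\hat x)-f_*\le\frac{4608\,\Db}{n}\left(6\max_tR^{(t)}+8\sigma\sqrt{nL}
+22G\left(L+2\log\log_2n\right)\right).
\]
\end{thm}

The first term has the data-dependent form of the bound for perfectly tuned
AdaGrad, with no logarithmic factor. The a priori bound $G$ appears only at order
$1/n$. Since $R^{(t)}\le G\sqrt n$, we also recover the order of
Theorem~\ref{thm:main}(a) without knowing $\sigma$, with $D_{\max}$ in place of $\Db$
inside the double logarithm.

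\section{Discussion}\label{sec:discussion}
Our results concern the number of gradient queries. MedianGrad stores
$\mathcal{O}(K)$ vectors and performs $K+1$ AdaGrad steps per query, so it is more
expensive than GradaGrad. For finite $D_{\max}$, the number $K$ is logarithmic. For
$D_{\max}=\infty$, it is linear in $n$ in Theorem~\ref{thm:main}(b) and exponential
in $n$ in Theorem~\ref{thm:main}(a). We have not optimized the constants, and we
report no experiments.

The guarantees are for a new method, and we make no claim that GradaGrad itself
satisfies them. MedianGrad also needs the horizon $n$ in advance. Its diagonal
version has coordinate-wise denominators but a single working scale, so its bound,
like \eqref{eq:source}, measures distance in $\ell_\infty$.

\section*{Conclusion}
A scale that can fall as well as rise lets AdaGrad search for the distance to the
solution while it optimizes. To leading order, the search costs the square root of
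a double logarithm on the noise term and only a constant on the Lipschitz term.
Two questions remain. Can the term $GL/n$ be reduced when the noise is small and
$L<n<L^2$? Does Theorem~\ref{thm:restart} hold without a finite $D_{\max}$?

\appendix
\section{Convergence Theory}\label{sec:theory}
We use one probabilistic fact. If $Z_k$ is $\F_{k+1}$-measurable and
$\E[e^{Z_k}\mid\F_k]\le1$ for each $k$, then $\E\exp(\sum_kZ_k)\le1$, and Markov's
inequality gives
\begin{equation}\label{eq:markov}
\Pr\Big(\sum_kZ_k>L\Big)\le e^{-L}.
\end{equation}
We also use that, for all $x\in\X$,
\begin{equation}\label{eq:convex}
0\le f(x)-f_*\le\ip{\nabla f(x)}{x-x_*}\le G\|x-x_*\|.
\end{equation}

\subsection{Pathwise bounds}
\begin{proof}[Proof of Lemma~\ref{lem:adagrad}]
Consider the diagonal setting, with the conventions $A_0=0$ and $0/0=0$. The
optimality condition for \eqref{eq:adagrad} is
$\ip{h_k+A_{k+1}(y_{k+1}-y_k)}{u-y_{k+1}}\ge0$, or equivalently
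\[
\ip{h_k}{y_{k+1}-u}\le\tfrac12\|u-y_k\|_{A_{k+1}}^2-\tfrac12\|u-y_{k+1}\|_{A_{k+1}}^2
-\tfrac12\|y_{k+1}-y_k\|_{A_{k+1}}^2 .
\]
Since $A_{i,k+1}=0$ implies $h_{i,k}=0$, Young's inequality gives
\[
\ip{h_k}{y_k-y_{k+1}}\le\tfrac12\|y_{k+1}-y_k\|_{A_{k+1}}^2
+\frac12\sum_i\frac{h_{i,k}^2}{A_{i,k+1}}.
\]
Adding these and summing over $k$,
\[
\sum_k\ip{h_k}{y_k-u}\le\frac12\sum_k\|u-y_k\|_{A_{k+1}-A_k}^2
+\frac\gamma2\sum_i\sum_k\frac{h_{i,k}^2}{(\sum_{t\le k}h_{i,t}^2)^{1/2}}.
\]
As $\|u-y_k\|\le2\gamma$, the first term is at most
$2\gamma^2\sum_iA_{i,n}=2\gamma R(h)$. The second is at most $\gamma R(h)$, by
telescoping $(a-a')/\sqrt a\le2(\sqrt a-\sqrt{a'})$, valid for $a\ge a'\ge0$. In the
scalar setting, the same steps apply with $\|h_k\|_2^2$ in place of $h_{i,k}^2$ and no
sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
The initial weights are positive and sum to at most one. Assume the same at step
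$k$, and let $M=\sum_j\mu_k^j$.

(a) The point $x_k$ is a convex combination of points of $\Y(\gamma_K)$. Since
$\|y_k^j\|\le\gamma_j\le s_k^j$, the numerator defining $x_k$ has norm at most $M$.
The denominator is at least $\sum_{j\le p_k}\mu_k^j/\gamma_{p_k}\ge M/(2\gamma_{p_k})$.

(b) By (a), $\|x_k-y\|\le2\gamma_{p_k}+\gamma_j\le3s_k^j$. Hence
$|q_k^j(y)-1|\le3G\eta_j+b_j$, and each of these two terms is at most $\frac14$ by
\eqref{eq:admissible}.

(c) The new weights are positive by (b). Using $b_j=16\eta_jB_j/n$,
\[
\sum_j\left(W_{k+1}^j-W_k^j\right)
=\ip{g_k}{\sum_j\frac{\mu_k^j}{s_k^j}\,(x_k-y_k^j)}
+\frac{16}{n}\sum_j\mu_k^jB_j\epsilon_k^j .
\]
The inner product vanishes by the definition of $x_k$. Because $B_j$ is
nondecreasing, $B_j\epsilon_k^j\le B_{p_k}\epsilon_k^j$ for every $j$. Therefore
\[
\sum_j\mu_k^jB_j\epsilon_k^j\le
B_{p_k}\Big(\sum_{j<p_k}\mu_k^j-\sum_{j\ge p_k}\mu_k^j\Big)\le0,
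\]
since the minimality of $p_k$ gives $\sum_{j<p_k}\mu_k^j<M/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Lemma~\ref{lem:median}(c) gives $W_n^j\le1$, that is,
$\sum_k\log q_k^j(y_k^j)\le L_j$. The function $\log q_k^j$ is concave on
$\Y(\gamma_j)$, which contains $x_*$, and its gradient at $y_k^j$ is
$-(\eta_j/\gamma_j)h_k^j$. By Lemma~\ref{lem:adagrad},
\[
\sum_k\left[\log q_k^j(x_*)-\log q_k^j(y_k^j)\right]
\le\frac{\eta_j}{\gamma_j}\sum_k\ip{h_k^j}{y_k^j-x_*}\le3\eta_jR(h^j).
\]
Each $h_k^j$ equals $g_k$ times a scalar in $(0,2]$, because $\gamma_j\le s_k^j$ and
$q_k^j(y_k^j)\ge\frac12$. Thus $R(h^j)\le2R(g)$.
\end{proof}

\subsection{Noise bounding}
Fix $j\le K$ with $\gamma_j\ge D$. In this subsection and the next, we drop the
index $j$ from $\eta_j$, $b_j$, $L_j$, $B_j$, $s_k^j$ and $\epsilon_k^j$. Note that $x_k$,
$s_k$ and $\epsilon_k$ are $\F_k$-measurable. Define
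\[
q_k=q_k^j(x_*),\qquad m_k=\frac{\ip{\nabla f(x_k)}{x_k-x_*}}{s_k},\qquad
\bar q_k=\E[q_k\mid\F_k]=1+\eta m_k+b\epsilon_k .
\]
By \eqref{eq:convex}, $m_k\ge0$. Together with $b\le\frac14$ and
Lemma~\ref{lem:median}(b), this gives $\bar q_k\in[\frac34,\frac32]$.

\begin{lem}\label{lem:noise}
With probability at least $1-e^{-L}$,
\[
\sum_k\log\bar q_k\le\sum_k\log q_k+24\eta^2V+L .
\]
\end{lem}
\begin{proof}
Let $\zeta_k=q_k-\bar q_k=\eta\ip{g_k-\nabla f(x_k)}{(x_k-x_*)/s_k}$. Its conditional
mean is zero, and $\E[\zeta_k^2\mid\F_k]\le9\eta^2\sigma_k^2$ by
Lemma~\ref{lem:median}(b). We have the identity
\[
\frac{\bar q_k}{q_k}=1-\frac{\zeta_k}{\bar q_k}+\frac{\zeta_k^2}{q_k\bar q_k}.
\]
Since $q_k\bar q_k\ge\frac38$, it follows that
$\E[\bar q_k/q_k\mid\F_k]\le1+24\eta^2\sigma_k^2\le\exp(24\eta^2\sigma_k^2)$. Now apply
\eqref{eq:markov} to $Z_k=\log(\bar q_k/q_k)-24\eta^2\sigma_k^2$.
\end{proof}

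\subsection{Proof of Theorem~\ref{thm:core}}
We have $\log(1+z)\ge z-z^2$ for $|z|\le\frac14$, and $\log z\ge1-1/z$ for $z>0$.
Therefore
\[
\log\bar q_k=\log(1+b\epsilon_k)+\log\frac{\bar q_k}{1+b\epsilon_k}
\ge b\epsilon_k-b^2+\frac{\eta m_k}{\bar q_k}
\ge b\epsilon_k-\frac b4+\frac23\eta m_k .
\]
Let $N=\#\{k:p_k\le j\}$, so that $\sum_k\epsilon_k=n-2N$. Sum the last display
over $k$. On the event of Lemma~\ref{lem:noise}, Lemma~\ref{lem:weight} then gives
\[
\frac23\eta\sum_km_k+b\left(\frac{3n}{4}-2N\right)\le2L+6\eta R(g)+24\eta^2V .
\]
Suppose that $B\ge\max\{6R(g),5\sqrt{VL}\}$. Since $\eta=L/B$, we have
$6\eta R(g)\le L$ and $24\eta^2V\le L$. The right side is then at most $4L=bn/4$, so
\begin{equation}\label{eq:key}
0\le\frac23\eta\sum_km_k\le b\left(2N-\frac n2\right).
\end{equation}
This has two consequences. First, $N\ge n/4$, and hence $P\le j$. Second, as $N\le n$
and $b/\eta=16B/n$,
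\[
\sum_km_k\le\frac32\cdot\frac{16B}{n}\cdot\frac{3n}{2}=36B .
\]
Let $S=\{k:p_k\le P\}$, which has at least $n/4$ elements. For $k\in S$ we have
$p_k\le j$, so $s_k=\gamma_j$, and \eqref{eq:convex} gives
$f(x_k)-f_*\le\gamma_jm_k$. By Jensen's inequality and the nonnegativity of every
$m_k$,
\[
f(\hat x)-f_*\le\frac{\gamma_j}{|S|}\sum_{k\in S}m_k\le\frac{4\gamma_j}{n}\cdot36B
=\frac{144\,\gamma_jB}{n}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}
In both parts $\sum_{j\ge0}e^{-L_j}\le1$, the sum being $\delta$ in (a) and $\frac13$
in (b). Whenever $K_n$ exists, the parameters \eqref{eq:params} are therefore
admissible. Let $j_*=\lceil\log_2(\Db/\gamma_0)\rceil$, so that
$\Db\le\gamma_{j_*}<2\Db$. In both parts $L_{j_*}\le L$. Writing
$\Delta=f(\hat x)-f_*$ and $\phi_j=144\gamma_jB_j/n$, we get
\begin{equation}\label{eq:phi}
\phi_{j_*}\le288\,\mathcal{E}(L).
\end{equation}

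First suppose that $L_{j_*}>n/64$. Then either $\hat x=0$, or $K<j_*$ and
$\|\hat x\|\le\gamma_K\le\Db$ by Lemma~\ref{lem:median}(a). By \eqref{eq:convex},
\[
\Delta\le2G\Db\le128\,G\Db L/n\le288\,\mathcal{E}(L),
\]
which proves both parts in this case.

Otherwise $j_*\le K$. Since $R(g)\le G\sqrt n$ and $V\le n\sigma^2$, the premise of the
implication in Theorem~\ref{thm:core} holds almost surely. Hence
\begin{equation}\label{eq:tail}
\Pr(\Delta>\phi_j)\le e^{-L_j}\qquad\text{for }j_*\le j\le K .
\end{equation}
Taking $j=j_*$ and using \eqref{eq:phi} proves (a).

For (b), note that $\phi_j$ is increasing and that $\Delta\le2G\gamma_K$ always. By
\eqref{eq:tail},
\[
\E\Delta\le\phi_{j_*}+\sum_{j=j_*+1}^{K}\phi_j4^{-j}+2G\gamma_K4^{-(K+1)} .
\]
Since $B_j\le(j+1)B_0$, the middle sum is at most
$\phi_0\sum_{j\ge1}(j+1)2^{-j}=3\phi_0$. The last term equals $G\gamma_02^{-(K+1)}$. If
$K=K_n$, then $(K+2)L_0>n/64$, so $2^{K+1}\ge K+2>n/(64L_0)$. If $K<K_n$, then
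$2^K\ge n$. In either case the last term is at most $64G\gamma_0L_0/n\le\phi_0$. Thus
$\E\Delta\le5\phi_{j_*}$, and \eqref{eq:phi} proves (b).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:restart}}
We have $n/8<2^T\le n/4$, so the number of queries is at most
$2\sum_{t=0}^T2^t\le n$. Let $j_*=\lceil\log_2(\Db/\gamma_0)\rceil\le K$. Every phase
that is run has admissible parameters, because $L^{(t)}\ge\log(K+1)$ and
$B^{(t)}\ge B^{(0)}\ge12GL^{(t)}$.

\paragraph{Estimating the variance.}
Fix a phase $t$ that is run, and condition on the earlier phases, which determine
$B^{(t)}$. Include $g_k'$ in $\F_{k+1}$; this does not affect the proof of
Theorem~\ref{thm:core}. Write $V^{(t)}$ for the value of $V$ in this phase, and let
$u_k=\|g_k-g_k'\|_*^2/(4G^2)\in[0,1]$. For $\|w\|\le1$,
\[
2\Var(\ip{g_k}{w}\mid\F_k)=\E\big[\ip{g_k-g_k'}{w}^2\mid\F_k\big]
\le\E\big[\|g_k-g_k'\|_*^2\mid\F_k\big]\le4\sigma^2 .
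\]
Hence $2\sigma_k^2\le4G^2\,\E[u_k\mid\F_k]\le4\sigma^2$. On $[0,1]$ we have
$e^{-u}\le1-u/2$ and $e^u\le1+2u$. So \eqref{eq:markov} applies both to
$Z_k=\sigma_k^2/(4G^2)-u_k$ and to $Z_k=u_k-2\sigma^2/G^2$. With probability at least
$1-2e^{-L^{(t)}}$,
\begin{equation}\label{eq:var}
V^{(t)}\le U^{(t)}+4G^2L^{(t)}\qquad\text{and}\qquad
U^{(t)}\le8\sigma^22^t+4G^2L^{(t)} .
\end{equation}
Since $3\sum_te^{-L^{(t)}}\le\frac{\pi^2}{2}e^{-L}\le\delta$, there is an event of
probability at least $1-\delta$ on which every phase that is run satisfies both
\eqref{eq:var} and the implication of Theorem~\ref{thm:core} for $j=j_*$. We work on
this event.

\paragraph{Accepted phases are accurate.}
If phase $t$ is run and accepted, then $B^{(t)}\ge6R^{(t)}$, and by \eqref{eq:var},
\[
5\sqrt{V^{(t)}L^{(t)}}\le5\sqrt{U^{(t)}L^{(t)}}+10GL^{(t)}\le B^{(t)} .
\]
Its output therefore has error at most $144\gamma_{j_*}B^{(t)}/2^t$. A skipped phase
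obeys the same bound, since its error is at most $G\gamma_{j_*}$ while
$B^{(t)}/2^t\ge12G/64$.

\paragraph{The last accepted phase.}
Let $\tau$ be the last accepted phase. Each later phase doubles the budget, so
$B^{(\tau)}/2^\tau=B^{(T+1)}/2^T$. A budget is doubled only when it is smaller than
$Q^{(t)}$, and $B^{(0)}=Q^{(0)}$. Hence $B^{(T+1)}\le2\max_tQ^{(t)}$, and
\[
f(\hat x)-f_*\le144\cdot2\Db\cdot\frac{16}{n}\max_tQ^{(t)}
=\frac{4608\,\Db}{n}\max_tQ^{(t)} .
\]
It remains to bound $Q^{(t)}$. Put $m=T-t$. As $L\ge\log4$, we have
$2\log(m+1)\le mL$, so $L^{(t)}\le(m+1)L\le2^mL$ and $2^tL^{(t)}\le nL/4$. The second
inequality in \eqref{eq:var} holds trivially for skipped phases, so for every $t$,
\[
Q^{(t)}\le6R^{(t)}+5\sqrt{8\sigma^22^tL^{(t)}}+22GL^{(t)}
\le6R^{(t)}+8\sigma\sqrt{nL}+22G\left(L+2\log\log_2n\right).\tag*{$\square$}
\]

\end{document}
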